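\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ca}{\mathcal{C}_{\rm a}}
\newcommand{\Rsp}{\mathcal{R}_{\rm sp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Stationary Inputs and the Cost of Frame Asynchronism in Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information-spectrum formula for the capacity region of the interference channel can be evaluated when the inputs are stationary Markov processes. This paper determines what such inputs achieve. For every memoryless $K$-user interference channel, discrete or Gaussian, they give exactly the capacity region under total frame asynchronism, with offsets known to the receivers. For a real Gaussian channel in which the squared interference-to-noise ratios at each receiver sum to at most $\beta\le1$, we show that allocating power over frequency and treating interference as noise achieves this region to within $3\beta^{1/3}$ nats per user. The gap does not otherwise depend on the number of users, the signal-to-noise ratios or the total interference power. As a consequence, there is a sequence of Gaussian channels whose sum capacity is at least $K^{1-o(1)}$ with frame synchronism and at most $K^{4/5+o(1)}$ without it. For discrete channels the ratio can approach $K$, the largest possible value. Thus, in contrast to the memoryless multiple-access channel, time sharing among stationary inputs does not recover the capacity region. The Gaussian converse rests on an entropic central limit theorem that applies to arbitrary codebooks once a small amount of information about each codeword is revealed.
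\end{abstract}

\section{Introduction}
In an interference channel~(IC), several senders share a medium and each has a message for its own receiver. The capacity region has a limiting expression due to Ahlswede~\cite{Ahlswede}, but explicit results are rare. For the two-user Gaussian IC, the Han--Kobayashi region~\cite{HK} is within one bit of capacity~\cite{ETW}. For $K$ users, treating interference as noise is sum-rate optimal in certain low-interference regimes~\cite{AV}. Under a broader condition on the gains, it is optimal up to a gap of order $\log K$ per user~\cite{Geng}.

Ma, Lin, Liang, Huang and Bai~\cite{Ma} expressed the capacity region of a general two-user IC as a union of rectangles, one for each pair of independent input processes. To obtain numbers, they took the inputs to be stationary ergodic Markov sources and computed the rectangles with the BCJR algorithm. They then combined rectangles by time sharing. Stationary Gaussian inputs were used in a similar way in~\cite{HM}. This leaves a basic question. If the memory of the sources is allowed to grow, does the method reach the capacity region?

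The memoryless multiple-access channel suggests that it does. There, the loss of frame synchronism removes only the convex hull operation from the capacity region~\cite{Poltyrev,HH}, so the sum capacity is unchanged. Verd\'u~\cite{Verdu} showed that frame asynchronism corresponds to stationary inputs, and that it can reduce the sum capacity of a multiple-access channel \emph{with memory}. For the asynchronous IC, Calvo, Fonollosa and Vidal~\cite{Calvo} gave an information-spectrum formula and a single-letter inner bound. Dytso, Tuninetti and Devroye~\cite{Dytso} bounded the additive loss for two Gaussian users. Chang~\cite{Chang} showed that coded time sharing can beat the convex hull for fixed-composition random codes, which leaves other codes unconstrained.

In this paper we answer the question in the negative and identify what stationary inputs do achieve. Throughout, asynchronism is \emph{total}: the offsets range over a whole frame and are known only to the receivers.
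\begin{enumerate}
\item For discrete and Gaussian memoryless ICs, the closure of the rates achieved by stationary Markov inputs is the asynchronous capacity region (Theorem~\ref{th:markov}).
\item Suppose that the squared interference-to-noise ratios at each receiver of a real Gaussian IC sum to at most $\beta\le1$. Then the asynchronous capacity region is within $3\beta^{1/3}$ nats per user of the spectrum balancing region of~\cite{OSB} (Theorem~\ref{th:gauss}). This is our main result. It covers arbitrary codes and decoders. If each receiver has $N$ equal interferers of total power $\Lambda$, then $\beta=\Lambda^2/N$, so the gap can vanish even as $\Lambda\to\infty$.
\item Along a sequence of Gaussian ICs, synchronism multiplies the sum capacity by at least $K^{1/5-o(1)}$ (Theorem~\ref{th:sepG}). For discrete ICs, the supremum of this factor is exactly $K$ (Theorem~\ref{th:sepD}).
\end{enumerate}

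Theorem~\ref{th:markov} is an IC counterpart of the characterization in~\cite{Verdu}. Theorem~\ref{th:gauss} needs a new argument, because a sum of many weak codewords need not look Gaussian: codes of very low rate can all be decoded. We split each codebook into well-behaved parts at a small cost in rate, and then prove an entropic central limit theorem for these parts. Splittings of small information cost appear in the work of Eldan~\cite{Eldan}. Ours uses the relation between convexity of entropy differences and maximal correlation~\cite{AGKN}. The limit theorem uses the construction of Stein kernels by Courtade, Fathi and Pananjady~\cite{CFP}, and the relation between such kernels and Fisher information~\cite{LNP}.

Sec.~\ref{sec:def} gives the definitions. Sec.~\ref{sec:cap} characterizes the asynchronous capacity region, first in general and then for Gaussian channels with weak cross links. Sec.~\ref{sec:gain} constructs the channels on which synchronism matters, and Sec.~\ref{sec:con} concludes.

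Logarithms are natural, and $\psi(x)=\frac12\log(1+x)$. We write $X_k^T=(X_{k,1},\dots,X_{k,T})$, and $X_k[B]$ for the symbols at the times in a set $B$. The norm of a matrix is the Frobenius norm, and $\preceq$ is the positive semidefinite order. An unsubscripted $Z$ is a standard Gaussian vector independent of the vectors to which it is added.

\section{Basic Definitions and Problem Statement}\label{sec:def}
\subsection{Asynchronous IC}
We consider memoryless time-invariant channels with $K\ge2$ users. A \emph{discrete IC} has finite input and output alphabets. A \emph{Gaussian IC} is given by
\[
Y_{j,t}=\sum_{k=1}^K h_{jk}X_{k,t}+Z_{j,t},\qquad g_{jk}=h_{jk}^2,
\]
with real gains, white standard Gaussian noise and unit input powers. Thus $g_{jj}$ is a signal-to-noise ratio and $g_{jk}$, $k\ne j$, is an interference-to-noise ratio.

\begin{definition}
An $(n,M_1,\dots,M_K)$ code is specified as follows.
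\begin{itemize}
\item[a)] Sender $k$ has $M_k$ codewords of length $n$. In the Gaussian case each has energy at most $n$.
\item[b)] Sender $k$ transmits the codewords of independent uniform messages back to back, in frames that start at the times $D_k+n\mathbb{Z}$. The codebooks do not depend on the offset vector $D\in\{0,\dots,n-1\}^K$.
\item[c)] Receiver $j$ knows $D$. It estimates each of its messages by applying a fixed rule to its outputs in a finite window around the frame. The window may be arbitrarily long. The error probability is denoted by $\varepsilon_j(D)$.
\end{itemize}
\end{definition}

\begin{definition}
A nonnegative tuple $(R_1,\dots,R_K)$ is \emph{asynchronously achievable} if there are codes with $\liminf\frac1n\log M_j\ge R_j$ and $\E\varepsilon_j(D)\to0$ for all $j$, where $D_1,\dots,D_K$ are independent and uniform. The closure of the set of these tuples is $\Ca$. Fixing $D=0$ instead gives the usual capacity region $\mathcal{C}_{\rm s}$. The largest sum rates in the two regions are $C_{\rm a}$ and $C_{\rm s}$.
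\end{definition}

\subsection{Stationary and Markov Inputs}
\begin{definition}
A \emph{stationary input} consists of $K$ independent stationary processes with finite alphabets. In the Gaussian case, each alphabet may be any finite subset of $\R$, and $\E X_{k,t}^2\le1$. The rates of the input are
\[
I_j=\lim_{T\to\infty}\frac1T I(X_j^T;Y_j^T).
\]
The input is a \emph{Markov input} if each process is a finite-order Markov chain with positive transition probabilities. Let $\mathcal{S}$ be the closure of the union of the boxes $\prod_j[0,I_j]$ over stationary inputs. Define $\mathcal{M}$ in the same way with Markov inputs.
\end{definition}

The limit exists because $H(Y_j^T)$ and $H(Y_j^T|X_j^T)$ are subadditive. Here and in Sec.~\ref{sec:general}, output entropies are differential in the Gaussian case. The stationary trellis sources of~\cite[Sec.~III-B]{Ma} lie between our two classes. The spectral inf-mutual information rate never exceeds $I_j$~\cite{VH}, so our upper bounds also apply to the rectangles that stationary inputs contribute to the formula of~\cite{Ma}.

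The problem is to determine $\mathcal{M}$ and to compare its convex hull with $\mathcal{C}_{\rm s}$.

\section{The Capacity Region of the Asynchronous IC}\label{sec:cap}
\subsection{The General Characterization}\label{sec:general}
\begin{theorem}\label{th:markov}
For every discrete or Gaussian IC, $\Ca=\mathcal{S}=\mathcal{M}$. The region is unchanged if the error probabilities must vanish uniformly in $D$.
\end{theorem}

The proof uses the following bound on the effect of cutting the time axis.

\begin{lemma}\label{le:cut}
Let $X_1,\dots,X_K$ be independent finite-valued input blocks, on a time interval partitioned into segments $B_1,\dots,B_r$. Then
\[
I(X_j;Y_j)\ge\sum_i I(X_j[B_i];Y_j[B_i])-\sum_k\Big(\sum_iH(X_k[B_i])-H(X_k)\Big).
\]
\end{lemma}
\begin{IEEEproof}[Proof of Lemma~\ref{le:cut}]
We have $H(Y_j|X_j)\le\sum_iH(Y_j[B_i]\,|\,X_j[B_i])$. The quantity $\sum_iH(Y_j[B_i])-H(Y_j)$ is the divergence of the law of $Y_j$ from the product of its segment marginals. The channel acts independently on the segments, so this is at most the corresponding divergence for $(X_1,\dots,X_K)$. By independence, the latter is the sum over $k$ in the statement.
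\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:markov}]
1) $\Ca\subseteq\mathcal{S}$. With independent uniform offsets, the transmitted streams of a code form a stationary input. From $Y_j^T$ and $D$, Receiver $j$ estimates $T/n-O(1)$ independent messages. Since $I(X_j^T;Y_j^T)\ge I(X_j^T;Y_j^T|D)-H(D)$, Fano's inequality gives
\begin{equation}\label{eq:fano}
I_j\ge\frac1n\big[(1-\E\varepsilon_j(D))\log M_j-\log2\big].
\end{equation}

2) $\mathcal{S}\subseteq\mathcal{M}$. Fix a stationary input. Choose a positive distribution $\pi_k$ on the $k$th alphabet. In the Gaussian case, first add $0$ to the alphabet and let $\pi_k$ have second moment less than one. The law $(1-\epsilon)P_{X_k^m}+\epsilon\pi_k^{\otimes m}$ is positive and is the $m$-symbol marginal of a stationary process. It therefore defines a stationary Markov chain $\tilde X_k$ of order $m-1$. Lemma~\ref{le:cut}, with $r\to\infty$ segments of length $m$, shows that the rates of these chains satisfy
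\[
\tilde I_j\ge\frac1mI(\tilde X_j^m;\tilde Y_j^m)-\sum_k\Big(\frac1mH(\tilde X_k^m)-H(\tilde X_{k,m}|\tilde X_k^{m-1})\Big).
\]
As $\epsilon\to0$ and then $m\to\infty$, the right side tends to $I_j$. The reverse inclusion is trivial.

3) $\mathcal{S}\subseteq\Ca$. By part 2), we may assume in the Gaussian case that all powers are less than one. Let $H_k$ be the entropy rate of $X_k$. Let $\omega(m)$ be the largest of the numbers $|I(X_j^\ell;Y_j^\ell)-\ell I_j|$ and $H(X_k^\ell)-\ell H_k$ over all $j,k$ and $\ell\le m$. Then $\omega(m)=o(m)$.

{\bf Codebook generation.} Fix $m$ and $r$, and let $n=L(r+1)m$ with $L\to\infty$. Draw all codewords independently. Each codeword of Sender $k$ consists of independent blocks with the law of $X_k^m$.

{\bf Decoding.} Receiver $j$ discards every $(r+1)$th block of its frame, including the last. This leaves $L$ groups of $r$ blocks. No interfering block meets two groups, even if an interferer repeats a codeword. Hence, over the random codebooks, the $L$ input--output pairs of the groups are i.i.d. Their law depends only on the offsets modulo $m$. The receiver looks for the unique codeword whose information density, summed over the groups, exceeds $\log M_j+n\gamma$, where $\gamma>0$.

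{\bf Error probability.} Cut one group at the block boundaries of all senders. This gives at most $Kr$ segments, and on each of them the inputs have the original stationary law. The symbols of Sender $k$ in the group have entropy at least $rmH_k$. By Lemma~\ref{le:cut}, the mutual information of a group is at least
\[
J_j=rmI_j-K(K+1)r\,\omega(m).
\]
Suppose that the rate is fixed below $J_j/((r+1)m)-\gamma$. A wrong codeword passes the test with probability at most $e^{-n\gamma}/M_j$. The right one fails with exponentially small probability by the Chernoff bound, since an information density $\imath$ satisfies $\E e^{-\imath}\le1$. These bounds are uniform in $D$.

In the Gaussian case, transmit zeros in place of any codeword of energy above $n$. This adds an exponentially small term. A user with $I_j=0$ needs only one codeword. Summing over the $K$ receivers and the $n^K$ offset vectors, we find codebooks with $\max_{j,D}\varepsilon_j(D)\to0$. Finally let $m,r\to\infty$ and $\gamma\to0$.
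\end{IEEEproof}

\subsection{The Main Theorem: Gaussian IC with Weak Cross Links}
\begin{definition}
The \emph{spectrum balancing region} $\Rsp$ is the closure of the set of tuples satisfying
\begin{equation}\label{eq:sp}
0\le R_j\le\int_0^1\psi\bigg(\frac{g_{jj}S_j(\nu)}{1+\sum_{k\ne j}g_{jk}S_k(\nu)}\bigg)d\nu,\qquad 1\le j\le K,
\end{equation}
for some bounded measurable functions $S_k\ge0$ with $\int_0^1S_k\le1$.
\end{definition}

Here $S_k(\nu)$ is a power spectral density at angular frequency $\pi\nu$. Reading $\nu$ as time shows that $\Rsp$ is also the convex region given by Gaussian inputs, time sharing and power control, with interference treated as noise.

\begin{theorem}\label{th:gauss}
Let $0<\beta\le1$, and suppose that a Gaussian IC satisfies $\sum_{k\ne j}g_{jk}^2\le\beta$ for every $j$. Then
\[
\Rsp\subseteq\Ca\subseteq\Rsp+[0,3\beta^{1/3}]^K .
\]
\end{theorem}

The converse is built on the following property.

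\begin{definition}
A finite-valued random vector $A\in\R^T$ is \emph{tame} if
\[
\Cov\big(a\cdot A,f(A+Z)\big)^2\le\Var(a\cdot A)\,\E\|\nabla f(A+Z)\|^2
\]
for every $a\in\R^T$ and every smooth $f$ with bounded gradient.
\end{definition}

Translates and subvectors of a tame vector are tame. So is a concatenation $(A_1,\dots,A_r)$ of independent tame vectors. Indeed, averaging $f$ over the other blocks gives $\Cov(a_i\cdot A_i,f)^2\le\Var(a_i\cdot A_i)\E\|\nabla_if\|^2$, and the Cauchy--Schwarz inequality combines these bounds.

Lemma~\ref{le:split} makes any codebook tame by conditioning. Lemma~\ref{le:clt} is the limit theorem for tame vectors.

\begin{lemma}\label{le:split}
For every finite-valued random vector $A$, there is a finite-valued $U$ with $I(A;U)\le\E\|A\|^2$ such that $A$ is tame given each value of $U$.
\end{lemma}
\begin{IEEEproof}[Proof of Lemma~\ref{le:split}]
Let $V=A+Z$. For a distribution $q$ on the support of $A$, put $\Phi(q)=2I_q(A;V)-H_q(A)$. Among all finite mixtures $P_A=\sum_uw_uq_u$ with $w_u>0$, choose one that minimizes $\sum_uw_u\Phi(q_u)$. A minimizer exists because the convex hull of the graph of $\Phi$ is compact. Let $U$ be the mixture index. Comparison with the trivial mixture gives
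\[
I(A;U)+2I(A;V|U)\le2I(A;V)\le\E\|A\|^2 .
\]

Now work under one component $q$. Let $r(A)$ have mean zero, and put $\bar r(V)=\E[r(A)|V]$. Splitting $q$ equally into $q(1+\epsilon r)$ and $q(1-\epsilon r)$ cannot lower the objective. These inputs multiply the density of $V$ by $1\pm\epsilon\bar r$. Therefore
\begin{equation}\label{eq:maxcorr}
0\le\frac{d^2}{d\epsilon^2}\Phi\big(q(1+\epsilon r)\big)\Big|_{\epsilon=0}=\E r^2-2\E\bar r^2 .
\end{equation}

Given $f$, take $r(A)=\E[f(V)|A]-\E f(V)$. Then $\E r^2=\Cov(\bar r(V),f(V))$, so (\ref{eq:maxcorr}) and the Cauchy--Schwarz inequality give $\E r^2\le\frac12\Var f(V)$. The Gaussian Poincar\'e inequality, applied given $A$, yields $\Var f(V)\le\E r^2+\E\|\nabla f(V)\|^2$. Hence $\E r^2\le\E\|\nabla f(V)\|^2$. Since $\Cov(a\cdot A,f(V))=\Cov(a\cdot A,r(A))$, the component is tame.
\end{IEEEproof}

\begin{lemma}\label{le:clt}
Let $A_1,\dots,A_N\in\R^T$ be independent and tame, with covariance matrices $\Theta_k$. Then $\Theta_k\preceq\Id$. If $\alpha_k^2\le\frac12$ for all $k$, and
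\[
W=\sum_k\alpha_kA_k+Z,\qquad\Sigma=\Id+\sum_k\alpha_k^2\Theta_k,\qquad\eta=\sum_k\alpha_k^4,
\]
then
\[
h(W)\ge\tfrac12\log\det(2\pi e\Sigma)-2\eta T .
\]
\end{lemma}
\begin{IEEEproof}[Proof of Lemma~\ref{le:clt}]
We may assume that the $A_k$ have mean zero. Let $G_1,\dots,G_N$ be further independent standard Gaussian vectors. Put $\bar\alpha_k=\sqrt{1-\alpha_k^2}$ and
\[
Z_k=\alpha_kZ+\bar\alpha_kG_k,\qquad Z_k'=\bar\alpha_kZ-\alpha_kG_k,\qquad V_k=A_k+Z_k .
\]
For each $k$, the vectors $Z_k$ and $Z_k'$ are independent and standard Gaussian, and $Z=\alpha_kZ_k+\bar\alpha_kZ_k'$. Thus
\begin{equation}\label{eq:three}
W=\alpha_kV_k+\bar\alpha_kZ_k'+\sum_{l\ne k}\alpha_lA_l ,
\end{equation}
where $(A_k,V_k)$, $Z_k'$ and the last sum are independent.

{\bf Stein kernels.} By tameness, $\nabla f\mapsto\E[(a\cdot A_k)f(V_k)]$ is a linear functional of norm at most $(a^\top\Theta_ka)^{1/2}$ on the gradients in $L^2(P_{V_k};\R^T)$. Its Riesz representer in the closure of the gradients is linear in $a$. Write it as $\tau_k^\top a$, where $\tau_k=\tau_k(V_k)$ is a matrix. Then
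\[
\E[A_kf(V_k)]=\E[\tau_k\nabla f(V_k)],\qquad\E\,\tau_k\tau_k^\top\preceq\Theta_k .
\]
Taking $f$ linear gives $\E\tau_k=\Theta_k$. Hence $\Theta_k^2\preceq\E\,\tau_k\tau_k^\top\preceq\Theta_k$, which proves $\Theta_k\preceq\Id$. Put $\tilde\tau_k=\tau_k-\Theta_k$. Then $\E\tilde\tau_k=0$ and $\E\,\tilde\tau_k\tilde\tau_k^\top\preceq\Theta_k$.

{\bf The score of $W$.} Let $\xi=-\nabla\log p_W(W)$, and let $\phi$ be smooth with compact support. Use (\ref{eq:three}) and then integrate by parts in $Z_k'$:
\[
\E[A_k\phi(W)]=\alpha_k\E[\tau_k\nabla\phi(W)]
=\alpha_k\Theta_k\E\nabla\phi(W)+\frac{\alpha_k}{\bar\alpha_k}\E[\tilde\tau_kZ_k'\phi(W)] .
\]
We also have $\E[Z\phi(W)]=\E\nabla\phi(W)=\E[\xi\phi(W)]$. Multiply the display by $\alpha_k$, sum over $k$ and add the term for $Z$. Since $\phi$ is arbitrary,
\[
W-\Sigma\xi=\E\Big[\sum_k\frac{\alpha_k^2}{\bar\alpha_k}\tilde\tau_kZ_k'\,\Big|\,W\Big].
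\]
The Gaussian logarithmic Sobolev inequality~\cite{Gross} bounds the divergence of $P_W$ from $\mathcal{N}(0,\Sigma)$ by $\frac12\E\|\Sigma^{-1/2}(W-\Sigma\xi)\|^2$. With $e_k=\Sigma^{-1/2}\tilde\tau_kZ_k'$, it follows that
\begin{equation}\label{eq:lsi}
\tfrac12\log\det(2\pi e\Sigma)-h(W)\le\frac12\E\Big\|\sum_k\frac{\alpha_k^2}{\bar\alpha_k}e_k\Big\|^2 .
\end{equation}

{\bf The error terms.} Put $t_k=\tr(\Sigma^{-1}\Theta_k)$. Then
\[
\E\|e_k\|^2\le t_k\le T,\qquad\sum_k\alpha_k^2t_k=\tr(\Id-\Sigma^{-1})\le T .
\]
The $e_k$ are conditionally independent given $Z$, because $e_k$ is a function of $(A_k,G_k,Z)$. We claim that
\begin{equation}\label{eq:herm}
\E\big\|\E[e_k|Z]\big\|^2\le2\alpha_k^2\bar\alpha_k^2\,t_k .
\end{equation}

To see this, expand a coordinate of $\E[e_k|Z_k,Z_k']$ in Hermite polynomials. It is an orthogonal sum of terms $e^{(r)}$ of degree $r$ in $Z_k$ and degree one in $Z_k'$. Only $r\ge1$ occurs, since $\E\tilde\tau_k=0$.

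A function $\chi(Z)$ of pure Hermite degree $r+1$ corresponds to a symmetric tensor $\mathsf{T}$ of that order. As a function of $(Z_k,Z_k')$, it has the same total degree and corresponds to $\mathsf{T}\otimes(\alpha_k,\bar\alpha_k)^{\otimes(r+1)}$. Its part of degree $r$ in $Z_k$ and one in $Z_k'$ therefore has squared norm $(r+1)\alpha_k^{2r}\bar\alpha_k^2\,\E\chi^2$. By duality, $\E[e^{(r)}|Z]$ has pure degree $r+1$ and squared norm at most $(r+1)\alpha_k^{2r}\bar\alpha_k^2\,\E(e^{(r)})^2$. These conditional expectations are orthogonal for different $r$. As $\alpha_k^2\le\frac12$, we have $(r+1)\alpha_k^{2r}\le2\alpha_k^2$ for $r\ge1$. Summing over $r$ and over the coordinates proves (\ref{eq:herm}).

Conditional independence, the triangle inequality and the Cauchy--Schwarz inequality now give
\begin{align*}
\E\Big\|\sum_k\frac{\alpha_k^2}{\bar\alpha_k}e_k\Big\|^2
&\le\sum_k\frac{\alpha_k^4}{\bar\alpha_k^2}t_k+2\Big(\sum_k|\alpha_k|^3\sqrt{t_k}\Big)^2\\
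&\le2\eta T+2\eta\sum_k\alpha_k^2t_k\le4\eta T .
\end{align*}
Substitution in (\ref{eq:lsi}) completes the proof.
\end{IEEEproof}

We also use Szeg\H{o}'s theorem~\cite{Gray} in the following form. If $\Gamma$ is the $T\times T$ covariance matrix of a stationary process with bounded spectral density $S$, then $\frac1{2T}\log\det(\Id+\Gamma)\to\int_0^1\psi(S(\nu))d\nu$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:gauss}]
Write $W_j=Y_j-h_{jj}X_j$ for the interference plus noise. For independent inputs, $I(X_j^T;Y_j^T)=h(Y_j^T)-h(W_j^T)$.

1) \emph{Achievability.} By Szeg\H{o}'s theorem, independent stationary Gaussian processes with densities $S_k$ have the rates in (\ref{eq:sp}). Round each symbol toward zero onto a finite grid. This gives a stationary input, and the mean square rounding error can be made arbitrarily small.

It remains to check that the entropy rates change little. For jointly distributed $A,B\in\R^T$, write $Z=Z'+Z''$ with independent white parts of variances $1-\epsilon$ and $\epsilon$. Data processing gives $I(A;A+Z)\le I(B;B+Z')+I(A-B;A-B+Z'')$. Since $h(B+Z')\le h(B+Z)$, we obtain
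\[
h(A+Z)-h(B+Z)\le\frac T2\log\frac1{1-\epsilon}+\frac{\E\|A-B\|^2}{2\epsilon}.
\]
The same bound holds with $A$ and $B$ exchanged. Thus $\Rsp\subseteq\mathcal{S}=\Ca$.

2) \emph{Converse.} Fix a code of length $n$, and consider the stationary input that it generates with uniform offsets. By (\ref{eq:fano}), it suffices to find $S_1,\dots,S_K$ for which every $I_j$ exceeds the integral in (\ref{eq:sp}) by at most $3\beta^{1/3}$.

Let $\delta=2\beta^{1/3}$. Apply Lemma~\ref{le:split} to $\sqrt\delta$ times a uniformly chosen codeword of Sender $k$. This gives a random label that carries at most $\delta n$ nats about the codeword. Draw such a label independently for each frame. Let $\mathcal{U}_k$ consist of $D_k$ and all labels of Sender $k$, and let $\mathcal{U}=(\mathcal{U}_1,\dots,\mathcal{U}_K)$. The pairs $(X_k,\mathcal{U}_k)$ are independent over $k$.

Given $\mathcal{U}_k$, the vector $\sqrt\delta X_k^T$ is a concatenation of independent subvectors of tame vectors, so it is tame. Put $\Gamma_k=\Cov(X_k^T|\mathcal{U}_k)$ and $\bar\Gamma_k=\E\Gamma_k$. Lemma~\ref{le:clt} gives $\delta\Gamma_k\preceq\Id$. Because $D_k$ is uniform, the process $X_{k,t}-\E[X_{k,t}|\mathcal{U}_k]$ is stationary. Its variance is at most one, and its covariances vanish at lags of $n$ or more. It therefore has a bounded spectral density $S_k$ with $\int_0^1S_k\le1$. Its $T\times T$ covariance matrix is $\bar\Gamma_k$.

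At most $T/n+2$ frames of Sender $j$ meet $\{1,\dots,T\}$. Revealing $\mathcal{U}$ to Receiver $j$ thus gives
\begin{align}
I(X_j^T;Y_j^T)&\le I(X_j^T;\mathcal{U}_j)+I(X_j^T;Y_j^T|\mathcal{U})\nonumber\\
&\le\log n+\delta(T+2n)+h(Y_j^T|\mathcal{U})-h(W_j^T|\mathcal{U}).\label{eq:genie}
\end{align}
The maximum-entropy bound and the concavity of $\log\det$ give
\begin{equation}\label{eq:up}
h(Y_j^T|\mathcal{U})\le\frac12\log\det\Big(2\pi e\Big(\Id+\sum_kg_{jk}\bar\Gamma_k\Big)\Big).
\end{equation}

For the other entropy, apply Lemma~\ref{le:clt} given $\mathcal{U}$, with $\alpha_k=h_{jk}/\sqrt\delta$ for $k\ne j$. Here $\alpha_k^2\le\sqrt\beta/\delta\le\frac12$ and $\eta\le\beta/\delta^2=\beta^{1/3}/4$. With $\Sigma=\Id+\sum_{k\ne j}g_{jk}\Gamma_k$, we obtain
\[
h(W_j^T|\mathcal{U})\ge\tfrac12\E\log\det(2\pi e\Sigma)-2\eta T .
\]
Let $\bar\Sigma=\E\Sigma$. The matrices $\Gamma_k$ are independent, so
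\[
\E\|\Sigma-\bar\Sigma\|^2=\sum_{k\ne j}\alpha_k^4\,\E\|\delta\Gamma_k-\delta\bar\Gamma_k\|^2\le\eta T .
\]
At any matrix $\succeq\Id$, the second derivative of $\log\det$ in a symmetric direction $\Delta$ is at least $-\|\Delta\|^2$. Taylor expansion about $\bar\Sigma$ therefore gives $\E\log\det\Sigma\ge\log\det\bar\Sigma-\eta T/2$. Hence
\begin{equation}\label{eq:low}
h(W_j^T|\mathcal{U})\ge\frac12\log\det\Big(2\pi e\Big(\Id+\sum_{k\ne j}g_{jk}\bar\Gamma_k\Big)\Big)-\frac94\eta T .
\end{equation}

Insert (\ref{eq:up}) and (\ref{eq:low}) in (\ref{eq:genie}), divide by $T$ and apply Szeg\H{o}'s theorem. Then $I_j$ exceeds the integral in (\ref{eq:sp}) by at most $\delta+\frac94\eta\le\frac{41}{16}\beta^{1/3}<3\beta^{1/3}$. The densities $S_k$ do not depend on $j$, as required.
\end{IEEEproof}

{\bf Remark}: If the power limits are changed to $P_k$ while the gains and $\delta$ stay fixed, the same proof gives $\int_0^1S_k\le P_k$ and an excess of at most $\delta P_j+\frac94\eta$. These bounds are affine in the powers. The outer bound therefore also covers time sharing among stationary inputs with different powers in different phases.

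\section{The Gain from Frame Synchronism}\label{sec:gain}
Taking a convex hull does not increase the largest sum rate. By Theorem~\ref{th:markov}, any gap between $C_{\rm a}$ and $C_{\rm s}$ is thus also a gap between the convex hull of $\mathcal{M}$ and the capacity region.

\subsection{Gaussian Channels}
\begin{theorem}\label{th:sepG}
There is a sequence of Gaussian ICs with $K\to\infty$, $g_{jj}=1$ and $g_{jk}\in\{0,K^{-4/5}\}$ for $k\ne j$, such that
\[
C_{\rm s}\ge K^{1-o(1)}\qquad\text{and}\qquad C_{\rm a}\le K^{4/5+o(1)} .
\]
\end{theorem}

The interference pattern is the Frankl--Wilson graph~\cite{FW}. Its low-rank representations over different fields have been used for zero-error capacity~\cite{Alon}, and related graphs have been used for index coding~\cite{LS}. The synchronous scheme is an instance of topological interference alignment~\cite{Jafar}. The new ingredient is the converse supplied by Theorem~\ref{th:gauss}.

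\begin{IEEEproof}[Proof of Theorem~\ref{th:sepG}]
1) \emph{The channel.} Let $p\ge5$ be prime, and put
\[
w=p^2-1,\qquad m=\binom{p^3}{w},\qquad d=(p^3+1)^{p-1}.
\]
Since $m\ge p^w$, we have $d=m^{o(1)}$ as $p\to\infty$. Form a graph on the $w$-element subsets of $\{1,\dots,p^3\}$. Join distinct sets $F$ and $F'$ when $|F\cap F'|\equiv-1\pmod p$. Equivalently, $|F\cap F'|$ lies in $\mathcal{L}=\{ip-1:1\le i\le p-1\}$.

Every independent set of this graph has at most $d$ vertices. Indeed, consider the matrix with entries $\prod_{l=0}^{p-2}(|F\cap F'|-l)$ over $\mathbb{F}_p$. It is an entrywise product of $p-1$ matrices of rank at most $p^3+1$, so its rank is at most $d$. On an independent set, it is diagonal with nonzero diagonal.

Assign $N=m^4$ users to each vertex, so that $K=m^5$. Put $h_{jj}=1$. For $k\ne j$, put $h_{jk}=N^{-1/2}$ if the two vertices are adjacent, and $h_{jk}=0$ otherwise.

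2) \emph{A synchronous scheme.} Let $\mathbf{1}_F$ be the indicator vector of $F$, and define unit vectors in $\R^d$ by
\[
v_F=\bigotimes_{l\in\mathcal{L}}\frac{(\mathbf{1}_F,\sqrt l)}{\sqrt{w+l}},\qquad
u_F=\bigotimes_{l\in\mathcal{L}}\frac{(\mathbf{1}_F,-\sqrt l)}{\sqrt{w+l}} .
\]
Then $u_F\cdot v_{F'}=\prod_{l\in\mathcal{L}}(|F\cap F'|-l)/(w+l)$. This is zero for adjacent vertices. For $F'=F$ it equals a number $\kappa\ge(2p)^{-(p-1)}$, so $d\kappa^2\ge(p/4)^{p-1}\ge1$.

In each common block of $d$ channel uses, a user at $F$ sends $\sqrt d\,v_F$ times one symbol of a unit-power scalar code. Its receiver projects on $u_F$, which removes all interference. Every user achieves the rate $\psi(d\kappa^2)/d\ge1/(3d)$. Thus $C_{\rm s}\ge K/(3d)=K^{1-o(1)}$.

3) \emph{The asynchronous bound.} Fix densities $S_k$ and a frequency $\nu$. Let $x_F$ be the average of $S_k(\nu)$ over the users at $F$. Let $y_F$ be the sum of $x_{F'}$ over the neighbors of $F$, and put $\sigma=\sum_Fx_F$. By concavity, the integrands in (\ref{eq:sp}) sum to at most $N\sum_F\psi(x_F/(1+y_F))$.

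For $x_F>0$ we have
\[
\psi\Big(\frac{x_F}{1+y_F}\Big)\le\frac{x_F}{x_F+y_F}\big(1+\log(1+\sigma)\big).
\]
If $x_F\le y_F$, this holds because the left side is at most $x_F/(2y_F)$. If $x_F>y_F$, it holds because the left side is at most $\frac12\log(1+\sigma)$.

Give each vertex with $x_F>0$ an independent exponential clock of rate $x_F$. The vertices that ring before all their neighbors form an independent set. Vertex $F$ belongs to it with probability $x_F/(x_F+y_F)$, so these fractions sum to at most $d$. Since $\int_0^1\sigma\,d\nu\le m$, Jensen's inequality bounds every sum rate in $\Rsp$ by $Nd(1+\log(1+m))$.

Finally, Theorem~\ref{th:gauss} applies with $\beta=K/N^2=m^{-3}$. It adds at most $3K/m=3N$ to the sum rate. Hence
\[
C_{\rm a}\le N\big(3+d+d\log(1+m)\big)=K^{4/5+o(1)} .
\]
\end{IEEEproof}

\subsection{Discrete Channels}
\begin{theorem}\label{th:sepD}
Every discrete or Gaussian IC satisfies $C_{\rm s}\le KC_{\rm a}$. For all integers $K,q\ge2$, there is a deterministic discrete IC with
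\[
C_{\rm s}\ge K\log q\qquad\text{and}\qquad C_{\rm a}\le\log q+\log3 .
\]
Hence the supremum of $C_{\rm s}/C_{\rm a}$ over discrete $K$-user ICs with $C_{\rm a}>0$ is $K$.
\end{theorem}

The example exploits the inseparability of parallel ICs~\cite{CJ,Sankar}. It has two modes that are valuable only in combination, and the senders must agree on the mode.

\begin{IEEEproof}[Proof of Theorem~\ref{th:sepD}]
1) \emph{The general bound.} Let $C_j$ be the largest capacity of link $j$ when the other inputs are held constant. Revealing the other inputs to Receiver $j$ shows that $R_j\le C_j$ in $\mathcal{C}_{\rm s}$. Constant inputs need no synchronism, so $C_{\rm a}\ge\max_jC_j$.

2) \emph{The channel and a synchronous scheme.} Sender $k$ has input $(c_k,u_k,v_k)\in\{+,-\}\times\mathbb{Z}_q\times\mathbb{Z}_q$, and
\[
Y_j=\begin{cases}
\big(+,\ \sum_{k\ge j}u_k,\ \sum_{k<j}v_k\big)&\text{if all }c_k=+,\\[2pt]
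\big(-,\ \sum_{k\le j}u_k,\ \sum_{k>j}v_k\big)&\text{if all }c_k=-,\\[2pt]
\text{erasure}&\text{otherwise.}
\end{cases}
\]
To send $(a_k,b_k)\in\mathbb{Z}_q^2$, Sender $k$ transmits $(+,a_k,b_k)$ and then $(-,b_k,a_k)$. Receiver $j$ computes
\[
a_j=\sum_{k\ge j}a_k-\sum_{k>j}a_k,\qquad b_j=\sum_{k\le j}b_k-\sum_{k<j}b_k .
\]
Every user has rate $\log q$ with zero error.

3) \emph{The asynchronous bound.} For a stationary input, let $\theta_k=\Pr\{c_k=+\}$. At each time, the two modes occur with probabilities $t_+=\prod_k\theta_k$ and $t_-=\prod_k(1-\theta_k)$. Reversing the order of the users exchanges the modes, so we may assume $t_-\le t_+$.

Let $G_t$ record which of the three cases occurs at time $t$. In mode $+$, let it also record $\sum_ku_k$. In mode $-$, let it also record all outputs, which contain $2K-1$ symbols of $\mathbb{Z}_q$ apart from one that is always zero. Then $Y_j^T$ is a function of $G^T$ and $X_1^T,\dots,X_{j-1}^T$. By independence,
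\begin{align*}
\sum_jI(X_j^T;Y_j^T)&\le\sum_jI(X_j^T;G^T|X_1^T,\dots,X_{j-1}^T)\le H(G^T)\\
&\le T\big[\log3+(t_++(2K-1)t_-)\log q\big].
\end{align*}
Put $x=t_+^{1/K}$ and $y=t_-^{1/K}\le x$. The inequality of arithmetic and geometric means gives $x+y\le1$. Therefore
\[
1\ge(x+y)^K\ge x^K+(2^K-1)y^K\ge t_++(2K-1)t_- .
\]
Thus $\sum_jI_j\le\log q+\log3$, and Theorem~\ref{th:markov} completes the proof.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}
For discrete and Gaussian memoryless ICs, stationary Markov inputs give exactly the totally asynchronous capacity region. For Gaussian ICs whose squared interference-to-noise ratios sum to at most $\beta\le1$ at each receiver, spectrum balancing achieves this region to within $3\beta^{1/3}$ nats per user. In such networks, exploiting the structure of the interference can add no more than this amount unless the senders share a time reference. With one, the sum capacity of some Gaussian ICs grows by a power of $K$, and that of some discrete ICs grows by a factor close to $K$.

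We do not know the best exponent for Gaussian ICs; it lies between $1/5$ and $1$. Our separations also leave open whether synchronism increases the sum capacity of the two-user Gaussian IC, with or without the BPSK constraint of~\cite{Ma}. Finally, our upper bounds do not cover trellises that emit several symbols per branch and are started in step, as in the convolutional example of~\cite{Ma}. Such inputs are periodic and use a shared time reference. Theorems~\ref{th:sepG} and~\ref{th:sepD} show that, in general, no number of trellis states can replace that reference.

\begin{thebibliography}{99}
\bibitem{Ahlswede} R. Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Inf. Theory}, Tsahkadsor, 1971.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{ETW} R. H. Etkin, D. N. C. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
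\bibitem{AV} V. S. Annapureddy and V. V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Geng} C. Geng, N. Naderializadeh, A. S. Avestimehr, and S. A. Jafar, ``On the optimality of treating interference as noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Ma} X. Ma, L. Lin, C. Liang, X. Huang, and B. Bai, ``An information-spectrum approach to the capacity region of the interference channel,'' arXiv:1310.1536, 2013.
\bibitem{HM} W. Huleihel and N. Merhav, ``Codewords with memory improve achievable rate regions of the memoryless Gaussian interference channel,'' arXiv:1508.05726, 2015.
\bibitem{Poltyrev} G. S. Poltyrev, ``Coding in an asynchronous multiple-access channel,'' \emph{Probl. Inf. Transm.}, vol. 19, 1983.
\bibitem{HH} J. Y. N. Hui and P. A. Humblet, ``The capacity region of the totally asynchronous multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
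\bibitem{Verdu} S. Verd\'u, ``Multiple-access channels with memory with and without frame synchronism,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{Calvo} E. Calvo, J. R. Fonollosa, and J. Vidal, ``On the totally asynchronous interference channel with single-user receivers,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.
\bibitem{Dytso} A. Dytso, D. Tuninetti, and N. Devroye, ``Interference as noise: Friend or foe?'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Chang} C. Chang, ``Interference channel capacity region for randomized fixed-composition codes,'' arXiv:0901.3809, 2009.
\bibitem{OSB} R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, and T. Bostoen, ``Optimal multiuser spectrum balancing for digital subscriber lines,'' \emph{IEEE Trans. Commun.}, vol. 54, 2006.
\bibitem{Eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, vol. 176, 2020.
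\bibitem{AGKN} V. Anantharam, A. Gohari, S. Kamath, and C. Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.
\bibitem{CFP} T. A. Courtade, M. Fathi, and A. Pananjady, ``Existence of Stein kernels under a spectral gap, and discrepancy bounds,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 55, 2019.
\bibitem{LNP} M. Ledoux, I. Nourdin, and G. Peccati, ``Stein's method, logarithmic Sobolev and transport inequalities,'' \emph{Geom. Funct. Anal.}, vol. 25, 2015.
\bibitem{VH} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.
\bibitem{Gray} R. M. Gray, ``Toeplitz and circulant matrices: A review,'' \emph{Found. Trends Commun. Inf. Theory}, vol. 2, 2006.
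\bibitem{FW} P. Frankl and R. M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol. 1, 1981.
\bibitem{Alon} N. Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol. 18, 1998.
\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Jafar} S. A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Multiple access outerbounds and the inseparability of parallel interference channels,'' arXiv:0802.2125, 2008.
\bibitem{Sankar} L. Sankar, X. Shang, E. Erkip, and H. V. Poor, ``Ergodic fading interference channels: Sum-capacity and separability,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\end{thebibliography}
\end{document}
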